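# Implicit Bias of Continual Gradient Descent: a Provable Cause of Plasticity Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network trained on a long sequence of tasks gradually stops being able to fit new ones. Experiments tie this loss of plasticity to a degenerating tangent kernel, which leaves the question of why training makes the kernel degenerate. We answer it for gradient descent on streams of nearby random targets. For any smooth architecture, we prove that the weights drift along the interpolation manifold and descend an explicit function of the kernel's spectrum. For long tasks this function is essentially the log-determinant. The drift is created by the finite step size, and gradient flow does not have it. For a homogeneous network of depth $L$ and last hidden width $m$, it reduces the average number of learnable directions from the sample size $n$ to about $Lm$ or fewer. For linear networks, which are commonly regarded as immune, the bound is $L$ at every width. Finally, for diagonal linear networks we treat task changes of arbitrary size and give a sharp limit on what any schedule of moderate steps can achieve.

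## 1 Introduction

Many networks are trained continually. Their data are refreshed, their targets move, and optimisation resumes from the current weights. Under this regime, a network that fits its first tasks easily can become unable to fit later tasks of the same difficulty [1, 7, 22]. This *loss of plasticity* is one of the main obstacles to continual and reinforcement learning.

Its symptoms are well documented. The norm of the weights grows, the loss has fewer directions of curvature, and the empirical tangent kernel approaches a matrix of low rank [7, 12, 18, 23]. It is easy to see why a network with such a kernel learns slowly. It is much less clear why training should produce such a kernel, since none of the training losses rewards it.

Two situations are usually considered safe. The first is that of deep linear networks [19, 11], and the second is that of slowly changing environments [21]. We address the following questions. *Does continual gradient descent have an implicit bias towards degenerate kernels? Is it enough to remove the nonlinearity, or to keep the tasks close to each other, in order to remain plastic?*

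We study a network that repeatedly refits small random perturbations of a fixed target. This stream is stationary, and each of its tasks is easy for the initial network. Any loss of plasticity must therefore come from the training procedure.

### 1.1 Main contributions and paper organisation

Section 2 describes the model and the way we measure plasticity. Section 3 identifies the implicit bias of continual gradient descent for a general architecture, and Section 4 shows that it destroys plasticity. Together they give the following.

**Theorem (Informal).** *On a stream of nearby random targets, gradient descent implicitly decreases a smoothed log-determinant of the tangent kernel. Take a homogeneous network with many more examples than depth times last hidden width, or a linear network of any width with many more examples than layers. For every training budget per task and every small enough step size, the network eventually does almost no better on new tasks than one that is not trained on them at all. Gradient flow, with the same budget and the same tasks, keeps its initial performance.*

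In Section 5 we show that a very weak pull towards the initial weights is a remedy. We also leave the regime of nearby targets: in a diagonal linear network of any depth, the numbers of steps $T_k$ needed for successive sign changes of a coefficient satisfy $\sum_k 1/T_k<\infty$. All proofs are in the Appendix.

### 1.2 Related work

The link between plasticity and the spectrum of the Hessian or of the tangent kernel is studied in [18, 23, 12]. Joudaki et al. [13] describe invariant manifolds of frozen or cloned units that trap the dynamics. With normalisation layers, growth of the weights lowers the effective learning rate [24]. The role of width is analysed in [29].

The closest result is that of Zhao et al. [27], who also separate a discrete algorithm from gradient flow. In a ReLU model, pretraining with weight decay makes neurons nearly proportional, and finite batches then rarely contain an input that tells them apart. Our mechanism needs no weight decay, no gates and no sampling of the data.

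Lewandowski et al. [19] give guarantees of plasticity for linear models and, under additional assumptions, for deep diagonal linear networks. They also observe that general deep linear networks remain trainable in their experiments. Liu and Mou [21] prove that gradual change preserves plasticity under local strong convexity. That condition excludes the flat directions along which our drift takes place. Theorems 2 and 3 show that neither linearity nor gradual change is sufficient over long horizons.

Slow motion along a manifold of minimisers goes back to Katzenberger [15] and is the basis of the theory of label noise [4, 6, 20, 5, 26]. There the noise is redrawn at every step and the regulariser is close to the trace of the Hessian. Theorem 1 with one step per task recovers the regulariser of Damian et al. [6]. Other spectral drifts arise for local SGD [10]. A pseudo-determinant appears in [20] for isotropic noise on the weights, together with a Brownian motion along the manifold. Our averaging argument uses the classical Poisson equation technique [3].

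Gradient flow conserves certain differences of squared norms between layers [8]. Finite steps and noise break these laws [17, 28], in a way related to implicit gradient regularisation [2]. For diagonal linear networks, Pesme et al. [25] showed that the second-order term of stochastic gradient flow shrinks an effective initialisation scale according to the accumulated loss. Even et al. [9] gave the discrete counterpart. The proof of Theorem 3 starts from this identity.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the order on symmetric matrices. The derivative of $g$ in the direction $u$ is $Dg[u]$. Scalar functions act on symmetric matrices through their eigenvalues.

## 2 Setup and preliminaries

### 2.1 Architecture and algorithm

**The network.** Let $f(\theta)\in\mathbb R^n$ be the vector of predictions of a network with weights $\theta\in\mathbb R^p$ on $n$ fixed inputs $x_1,\dots,x_n$. Its Jacobian is $J(\theta)\in\mathbb R^{n\times p}$ and its tangent kernel [14] is $H(\theta)=J(\theta)J(\theta)^\top$. We start from weights $\theta_0$ that fit a base target $y$.

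**Assumption 1.** *The map $f$ is continuous and $\theta_0$ belongs to $\mathcal M=\{\theta: f(\theta)=y\}$. Moreover, $f$ is $C^3$ on a neighbourhood of $\mathcal M$ and $H\succ0$ on $\mathcal M$.*

We denote by $h_{\min}$ and $h_{\max}$ the extreme eigenvalues of $H(\theta_0)$. Section 3 needs nothing more. Section 4 concerns the two following families, with $L\ge2$.

**(H) Homogeneous networks.** Here $\theta=(v,a)$ with $a\in\mathbb R^m$, and
$$f(cv,c^{-(L-1)}a)=f(v,a)\qquad\text{for all }c>0 .$$
We set $D=Lm$. The main example is the perceptron $f_i(\theta)=a^\top\sigma(W_{L-1}\cdots\sigma(W_1x_i))$ with a positively homogeneous activation. One may take the smoothed ReLU
$$\sigma(z)_j=\tfrac12\Big(z_j+\sqrt{z_j^2+\kappa^2|z|^2}\Big),$$
with $\kappa>0$ as small as desired.

In this example, $f_i(\theta)\neq0$ implies that no pre-activation vector of $x_i$ vanishes. Hence $f$ is $C^\infty$ on the open set where all predictions are nonzero. By Sard's theorem, Assumption 1 holds for almost every $y$ that the network can fit. If the inputs are linearly independent, it holds for every such $y$ with nonzero entries. Indeed, $\nabla_{W_1}f_i=g_ix_i^\top$ for some vector $g_i$, and $\langle g_i,W_1x_i\rangle=f_i\ne0$ by homogeneity, so these gradients are linearly independent.

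**(L) Linear networks.** Here $f_i(\theta)=W_L\cdots W_1x_i$, where $W_L$ is a row vector and the hidden widths are arbitrary. The inputs are linearly independent and $y\neq0$. We set $D=L$. Assumption 1 holds for every $\theta_0\in\mathcal M$, again because the gradients with respect to $W_1$ are linearly independent.

**The stream of tasks.** Task $k\geq0$ has target and loss
$$y_k=y+\nu\xi_k,\qquad \mathcal L_k(\theta)=\tfrac12|f(\theta)-y_k|^2 .$$
The vectors $\xi_k$ are i.i.d. and centred, have identity covariance, and satisfy $|\xi_k|\le\bar\xi$. Independent random signs are an example. The parameter $\nu>0$ is the size of the task changes.

**Continual gradient descent.** The weights $\theta_{k+1}$ are obtained from $\theta_k$ by $T$ steps
$$\theta\leftarrow\theta-\gamma\nabla\mathcal L_k(\theta).$$
We call $\tau=\gamma T$ the *budget* of a task. *Continual gradient flow* instead follows $\dot\theta=-\nabla\mathcal L_k(\theta)$ for a time $\tau$.

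### 2.2 Measuring plasticity

We record the normalised training error at the end of each task,
$$\mathcal E_k=\frac{|f(\theta_{k+1})-y_k|^2}{n\nu^2}.$$
A network that fits its task has $\mathcal E_k=0$. A network frozen at $\theta_0$ has $\mathbb E\,\mathcal E_k=1$.

Let $h_1,\dots,h_n$ be the eigenvalues of $H(\theta)$. To first order, training on one task multiplies the residual along the $i$-th eigenvector by $\rho_i=(1-\gamma h_i)^T$. We define
$$N(\theta)=\sum_{i=1}^n(1-\rho_i),\qquad \mathsf E(\theta)=\frac1n\sum_{i=1}^n\frac{2\rho_i^2}{1+\rho_i}.$$
The quantity $N$ counts the directions that can be learnt within the budget. We will see that $\mathsf E$ is the local average of $\mathcal E_k$. Since $\frac{2\rho^2}{1+\rho}=1-\frac32(1-\rho)+\frac{(1-\rho)^2}{2(1+\rho)}$, whenever all $|\rho_i|<1$ we have
$$\mathsf E(\theta)\ge1-\frac{3N(\theta)}{2n}.\tag{1}$$
If $\gamma h_{\max}\le1$, then $\mathsf E(\theta_0)\le2e^{-2\tau h_{\min}}$. With a generous budget, the initial network is thus almost perfectly plastic.

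## 3 The implicit bias of continual gradient descent

**A spectral potential.** Let $U$ be the open set on which $f$ is $C^3$ and $0\prec H\prec(2/\gamma)I$. On $U$, define
$$\Phi(\theta)=\operatorname{tr}\phi(H(\theta)),\qquad \phi(h)=\int_0^h\frac{1-(1-\gamma x)^T}{x\,(1-\gamma x/2)}\,dx\ \geq 0 .$$
Let $P=I-J^\top H^{-1}J$ be the orthogonal projector onto $\ker J$. Consider the equation
$$\dot\vartheta_s=F(\vartheta_s):=-P(\vartheta_s)\nabla\Phi(\vartheta_s),\qquad\vartheta_0=\theta_0 .\tag{2}$$
The field $F$ is $C^1$ on $U$ and $JF=0$. The solution therefore stays in $\mathcal M$, where it is the gradient flow of $\Phi$.

**Main result.** Each task advances this flow by a time $\varepsilon=\gamma\nu^2/4$.

**Theorem 1.** *Let Assumption 1 hold. Fix $\gamma$, $T$ and $S>0$, and suppose that (2) has a solution in $U$ on $[0,S]$. Let $K=\lfloor S/\varepsilon\rfloor$. There is a constant $C$, independent of $\nu$ and $\delta\in(0,1)$, with the following property. If $\omega:=\nu\sqrt{\log(e/\delta)}\le1/C$, then with probability at least $1-\delta$,*
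$$\max_{k\le K}|\theta_k-\vartheta_{k\varepsilon}|\le C\omega
\qquad\text{and}\qquad
\Big|\frac1K\sum_{k<K}\mathcal E_k-\frac1S\int_0^S\mathsf E(\vartheta_s)\,ds\Big|\le C\omega .$$

The path $\vartheta$ does not depend on $\nu$. Making the tasks more similar slows the drift down, but leaves its destination unchanged.

**From the trace to the log-determinant.** For $T=1$ the stream is ordinary label noise, and $\phi(h)=-2\log(1-\gamma h/2)$. This convex function is, up to a constant factor, the regulariser of [6]. Longer tasks change its shape. As $T\to\infty$,
$$\nabla\Phi\longrightarrow\nabla\Big[\log\det H-\log\det\big(I-\tfrac\gamma2H\big)\Big].$$
As $\gamma\to0$ with $\tau$ fixed, $\phi'(h)\to(1-e^{-\tau h})/h$. The penalty is then concave, and it is logarithmic down to $h\approx1/\tau$. This is the level below which a direction can no longer be learnt within the budget.

The reason for the logarithm is that the drift is proportional to the loss accumulated during a task. A direction with eigenvalue $h$ takes about $1/(\gamma h)$ steps to fit, so it is penalised with weight $1/h$. The directions that are already slow to learn are the ones pushed hardest to become slower.

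**Gradient flow does not drift.** The effect is entirely due to the discretisation.

**Proposition 1.** *Under Assumption 1, for every $S,\gamma>0$, the conclusions of Theorem 1 hold for continual gradient flow with the same $K$, with $\vartheta_s\equiv\theta_0$ and with $\rho_i=e^{-\tau h_i}$. In particular, its average error is at most $2e^{-2\tau h_{\min}}+C\omega$.*

**Proof sketch.** We follow an approximate projection of the iterates onto $\mathcal M$. One step with residual $r$ moves it by two terms of order $\nu^2$. The first is a line integral along the path of the predictions. It is also present for gradient flow, and its stationary mean is zero. The second equals $-\frac{\gamma^2}4P\nabla(r^\top Hr)$ and plays the role of an Itô correction. Over one task, the stationary mean of $\sum rr^\top$ is $\nu^2\phi'(H)/\gamma$, which gives (2).

## 4 Links with symmetries and loss of plasticity

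Theorem 1 shows that $\Phi$ decreases. It remains to show that the descent cannot stall while the network is still plastic.

### 4.1 A balance inequality

Consider the positive semidefinite matrix
$$\Lambda=J^\top\phi'(H)J\in\mathbb R^{p\times p}.$$
Its nonzero eigenvalues are $(1-\rho_i)/(1-\gamma h_i/2)$. For small steps we thus have $\|\Lambda\|\lesssim1$ and $\operatorname{tr}\Lambda\approx N$. The diagonal block of $\Lambda$ associated with a layer measures the share of the learnable directions carried by that layer.

Rescaling the layers against each other leaves $f$ unchanged, and it lowers $\Phi$ unless these shares are balanced. But a last layer with $m$ weights can carry at most $m$ directions. This gives the following inequality.

**Proposition 2.** *For networks of type (H) or (L), every $\theta\in\mathcal M\cap U$ satisfies*
$$\operatorname{tr}\Lambda\le D\,\|\Lambda\|+L\,|\theta|\,|F(\theta)| .$$

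### 4.2 Collapse of the learnable directions

As long as $N$ exceeds $D$ by a margin, the flow (2) must keep moving. Since $\Phi\ge0$, it cannot do so indefinitely.

**Theorem 2.** *Consider a network of type (H) or (L) that satisfies Assumption 1, with $D<n$. Fix any budget $\tau>0$, any $\eta\in(0,1]$ and any $S_0\ge L|\theta_0|^2/(\eta n)$. Put*
$$\chi=1+\log(1+\tau h_{\max}),\qquad S_1=S_0\,e^{8L\chi/\eta},$$
$$\bar h=\max\big\{\|H(\theta)\|:\ \theta\in\mathcal M,\ |\theta|\le|\theta_0|+\sqrt{2n\chi S_1}\big\}.$$
*Then, for every $T$ such that $\gamma=\tau/T\le\eta/\bar h$, the flow (2) exists on $[0,S_1]$ and there is $S\in[S_0,S_1]$ with*
$$\frac1S\int_0^SN(\vartheta_s)\,ds\le D+3\eta n .\tag{3}$$
*Consequently, with $K=\lfloor4S/(\gamma\nu^2)\rfloor$, continual gradient descent satisfies*
$$\frac1K\sum_{k<K}\mathcal E_k\ \ge\ 1-\frac{3D}{2n}-5\eta\tag{4}$$
*with probability tending to one as $\nu\to0$.*

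**An almost complete loss of plasticity.** When $n\gg D$, the bound (4) is close to the error of a frozen network. For instance, depth $4$, last hidden width $100$ and $n=50{,}000$ give $1-3D/(2n)=0.988$. Over the same $K$ tasks, gradient flow has error at most $2e^{-2\tau h_{\min}}+o(1)$. The result holds from every starting point on $\mathcal M$. Since $S_0$ can be taken arbitrarily large, it also holds over arbitrarily long horizons, for correspondingly small steps.

**Linear networks.** In case (L) the threshold is $D=L$ at every width. A linear predictor trained directly has a constant kernel and never loses plasticity. Writing the same predictor as a product of two layers leaves it with about two learnable directions, or fewer, out of $n$. The number of tasks required is of order $1/(\gamma\nu^2)$, so there is no conflict with experiments over shorter horizons.

**Growth of the weights.** In case (H), the proof also gives, on $[0,S_1]$,
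$$\frac d{ds}\big(|v|^2-(L-1)|a|^2\big)\ \ge\ 4\big(N(\vartheta_s)-(1+\eta)D\big).\tag{5}$$
Gradient flow on any of the losses $\mathcal L_k$ conserves the quantity on the left. Under gradient descent it grows linearly for as long as the network is plastic. Norm growth and kernel degeneration therefore have a common cause in this model.

**Step size.** The condition on $\gamma$ keeps the trajectory away from the edge of stability. There is no lower bound on $\gamma$: every smaller step size produces the collapse, after proportionally more tasks. For fixed $L$ and $\eta$, the horizon $S_1$ is polynomial in the budget $\tau$.

## 5 Going further

### 5.1 Counteracting the implicit bias

Regularising towards the initial weights is known to help in practice [16]. In our setting, a pull whose strength vanishes with $\nu$ is enough.

**Proposition 3.** *End each task with the additional step $\theta\leftarrow\theta-\mu\varepsilon(\theta-\theta_0)$, for a fixed $\mu>0$. Then Theorem 1 holds with $\Phi+\frac\mu2|\theta-\theta_0|^2$ in place of $\Phi$. If $\gamma h_{\max}<1$ and $\mu$ is large enough, the limiting flow exists for all times and satisfies $\mathsf E(\vartheta_s)\le2e^{-\tau h_{\min}}$ for all $s\ge0$.*

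### 5.2 Large task changes and arbitrary schedules

So far the tasks were close to each other and the step size was constant. For diagonal linear networks both restrictions can be removed.

In such a network, each coefficient of the linear predictor is a product $\beta=w_1\cdots w_L$ with $L\geq2$. A gradient step on any loss of the predictor, computed on any mini-batch, has the form
$$w_l(t+1)=w_l(t)-g_t\prod_{j\ne l}w_j(t),\tag{6}$$
where $g_t$ is the step size times the partial derivative of the loss with respect to $\beta$. We call the steps *moderate* if
$$|g_t|\prod_{j\notin\{l,l'\}}|w_j(t)|\le\tfrac12\qquad\text{for all }t\text{ and all }l\ne l'.$$
For $L=2$ this just says $|g_t|\le\frac12$. Fix $b>0$. A *reversal* is an interval $[s,t]$ such that $\beta(s)\beta(t)<0$ and $|\beta(s)|,|\beta(t)|\ge b$. Its length is $t-s$.

**Theorem 3.** *There is a constant $C$, depending only on $w(0)$ and $b$, such that for every sequence of moderate steps, the lengths $T_1,T_2,\dots$ of any non-overlapping reversals satisfy*
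$$\sum_k\frac1{T_k}\le C .$$
*Conversely, suppose that the minimum of $|w_l(0)|$ is attained at a single $l$. Then there is $c>0$ such that every sequence of positive integers with $\sum_k1/T_k\le c$ is the sequence of lengths of consecutive reversals, for suitable moderate steps.*

Thus at most $CT$ reversals, over the whole life of the network, can take $T$ steps or fewer. By Cauchy–Schwarz, $K$ reversals need at least $K^2/C$ steps in total, whereas a model of depth one needs $O(K)$. This holds whatever the data and the loss, and even for step sizes chosen with full knowledge of the future tasks.

## 6 Conclusion and perspectives

On streams of nearby random targets, continual gradient descent has an implicit bias towards degenerate tangent kernels. The bias comes from the finite step size. In homogeneous and linear networks it removes almost all learnable directions once $n\gg D$, so neither linearity nor small task changes guarantee plasticity.

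Theorems 1 and 2 have limits. They concern full-batch gradient descent, the square loss and small isotropic task changes, and we have not tracked how small $\nu$ must be. They cover smoothed ReLU networks but not the exact ReLU, whose kernel is discontinuous. It would be interesting to determine the potential for mini-batches and for adaptive optimisers, and to follow the drift once it reaches the edge of stability.

# Appendix

**Organisation of the Appendix.** Section A proves Theorem 1, followed by Propositions 1 and 3. Section B proves Proposition 2 and Theorem 2. Section C proves Theorem 3 and can be read on its own.

## A The limiting dynamics

**Notations and localisation.** Choose $c_0>0$ such that the closed $2c_0$-neighbourhood $\mathcal K$ of the path $\{\vartheta_s:s\le S\}$ is contained in $U$. Functions that are $C^1$ on $U$ are bounded and Lipschitz on the compact set $\mathcal K$. Let $k_*$ be the first $k$ at which $\theta_k$ is at distance more than $c_0$ from the path. Throughout, $\nu$ is small, and $O(\cdot)$ hides deterministic constants that do not depend on $\nu$, $\delta$ or $k$.

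On $U$ we define
$$z(\theta)=f(\theta)-y,\qquad B=J^\top H^{-1},\qquad \pi(\theta)=\theta-B(\theta)z(\theta),\qquad\Gamma(u,u')=(DB[Bu])\,u' .$$
The map $\Gamma$ is bilinear, with $C^1$ coefficients. We have $JB=I$, $P=I-BJ$ and $PJ^\top=0$. We also set
$$R=(I-\gamma H)^T,\qquad\Sigma=(I-R)(I+R)^{-1}.$$
On $\mathcal K$ we have $\|R\|\le\bar\rho$ for some $\bar\rho<1$, and
$$\Sigma=R\Sigma R+(I-R)^2 .\tag{7}$$

### A.1 One step

**Lemma 1.** *Let $\theta'=\theta-\gamma J(\theta)^\top r$, with the segment $[\theta,\theta']$ contained in $\mathcal K$. Write $z=z(\theta)$ and $z'=z(\theta')$. If $z=O(\nu)$ and $r=O(\nu)$, then $z'-z=-\gamma Hr+O(\nu^2)$ and*
$$\pi(\theta')-\pi(\theta)=-\frac{\gamma^2}4P\,\nabla(r^\top Hr)-\Gamma\Big(z'-z,\frac{z+z'}2\Big)+O(\nu^3).$$
*All coefficients are evaluated at $\theta$, and the gradient is taken with $r$ fixed.*

*Proof.* Put $d=\theta'-\theta$ and $u=Jd=-\gamma Hr$, so that $d=Bu$. Taylor's formula gives
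$$z'-z=u+\tfrac12D^2f[d,d]+O(\nu^3).$$
This proves the first claim. It also gives
$$\pi(\theta')-\pi(\theta)=d-B(z'-z)-(B(\theta')-B)z'=-\tfrac12B\,D^2f[d,d]-\Gamma(u,z')+O(\nu^3).$$
Differentiate $JB=I$ in the direction $d$ and apply the result to $u$. This yields $D^2f[d,d]=-J\,\Gamma(u,u)$, so the first term on the right equals $\frac12(I-P)\Gamma(u,u)$. Moreover, $z'=\frac{z+z'}2+\frac u2+O(\nu^2)$. Hence
$$\pi(\theta')-\pi(\theta)=-\tfrac12P\,\Gamma(u,u)-\Gamma\Big(z'-z,\frac{z+z'}2\Big)+O(\nu^3).$$
Finally, since $PJ^\top=0$, only the derivative of the factor $J^\top$ in $B$ contributes to $P\Gamma$:
$$P\,\Gamma(u,u)=P\,(DJ[d])^\top H^{-1}u=\gamma^2P\sum_ir_i\,\nabla^2f_i\,J^\top r=\frac{\gamma^2}2P\,\nabla|J^\top r|^2 .\qquad\blacksquare$$

### A.2 One task

Let $\zeta_k=z(\theta_k)/\nu$ and $\bar\zeta=(2\bar\xi+1)/(1-\bar\rho)$. Given $(\theta,\zeta,\xi)$, define the linearised path of the predictions,
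$$Z_t=\xi+(I-\gamma H)^t(\zeta-\xi),\qquad0\le t\le T,$$
and the two quantities
$$Q(\theta;\zeta,\xi)=-\sum_{t<T}\Big[\frac{\gamma^2}4P\,\nabla(r^\top Hr)\big|_{r=Z_t-\xi}+\Gamma\Big(Z_{t+1}-Z_t,\frac{Z_t+Z_{t+1}}2\Big)\Big],$$
$$Q_{\mathcal E}(\theta;\zeta,\xi)=\frac1n|R(\zeta-\xi)|^2 .$$
Both are quadratic forms in $(\zeta,\xi)$ whose coefficients are $C^1$ in $\theta$.

**Lemma 2.** *For every $k<k_*$ we have $|\zeta_k|,|\zeta_{k+1}|\le\bar\zeta$ and $\theta_{k+1}-\theta_k=O(\nu)$. Moreover, with $R=R(\theta_k)$,*
$$\zeta_{k+1}=R\zeta_k+(I-R)\xi_k+O(\nu),\tag{8}$$
$$\pi(\theta_{k+1})-\pi(\theta_k)=\nu^2Q(\theta_k;\zeta_k,\xi_k)+O(\nu^3),\qquad\mathcal E_k=Q_{\mathcal E}(\theta_k;\zeta_k,\xi_k)+O(\nu).\tag{9}$$

*Proof.* We argue by induction on $k$, starting from $\zeta_0=0$. Suppose that $|\zeta_k|\le\bar\zeta$. Let $\theta_{k,t}$ be the iterates within task $k$. Their residuals are $z(\theta_{k,t})-\nu\xi_k$.

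Since $T$ is fixed, an induction on $t\le T$ using the first claim of Lemma 1 gives
$$\theta_{k,t}=\theta_k+O(\nu),\qquad z(\theta_{k,t})=\nu Z_t+O(\nu^2).$$
For small $\nu$, all these iterates lie in the ball of radius $c_0$ around $\theta_k$, which is contained in $\mathcal K$. Taking $t=T$ gives (8) and the formula for $\mathcal E_k$. For small $\nu$, (8) implies $|\zeta_{k+1}|\le\bar\rho\bar\zeta+2\bar\xi+1=\bar\zeta$.

The formula for $\pi$ follows by summing Lemma 1 over the task. Evaluating the coefficients at $\theta_k$ instead of $\theta_{k,t}$, and replacing $z(\theta_{k,t})$ by $\nu Z_t$, each cost $O(\nu^3)$. $\blacksquare$

For a quadratic form $G(\theta;\zeta,\xi)$, let $\bar G(\theta)$ be its mean when $\zeta$ and $\xi$ are independent and centred, with covariances $\Sigma(\theta)$ and $I$.

**Lemma 3.** *We have $\bar Q=\frac\gamma4F$ and $\bar Q_{\mathcal E}=\mathsf E$.*

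*Proof.* Work in an orthonormal eigenbasis $(e_i)$ of $H$. The coordinate $Z_t^i$ is a linear combination of $\zeta^i$ and $\xi^i$. Since $\Sigma$ is diagonal in this basis, $Z^i_t$ and $Z^j_{t'}$ are uncorrelated for $i\ne j$. The sum of the $\Gamma$ terms therefore has mean
$$\frac12\sum_i\Gamma(e_i,e_i)\,\mathbb E\big[(Z_T^i)^2-(Z_0^i)^2\big].$$
This vanishes by (7).

The vector $\zeta-\xi$ has covariance $I+\Sigma=2(I+R)^{-1}$, which gives $\bar Q_{\mathcal E}=\mathsf E$. It also shows that $\sum_{t<T}\mathbb E\,(Z_t-\xi)(Z_t-\xi)^\top$ is diagonal, with entries
$$\frac2{1+\rho_i}\sum_{t<T}(1-\gamma h_i)^{2t}=\frac2{1+\rho_i}\cdot\frac{1-\rho_i^2}{\gamma h_i(2-\gamma h_i)}=\frac{\phi'(h_i)}\gamma .$$
Since $\partial_j\Phi=\operatorname{tr}(\phi'(H)\,\partial_jH)$, we obtain $\bar Q=-\frac\gamma4P\nabla\Phi$. $\blacksquare$

### A.3 Averaging over tasks

**Lemma 4.** *Let $G(\theta;\zeta,\xi)$ be a real quadratic form in $(\zeta,\xi)$ with $C^1$ coefficients, and put $G_j=G(\theta_j;\zeta_j,\xi_j)$. With probability at least $1-\delta$,*
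$$\max_{k\le K\wedge k_*}\Big|\sum_{j<k}\big(G_j-\bar G(\theta_j)\big)\Big|=O\big(\nu^{-1}\sqrt{\log(e/\delta)}\big).$$

*Proof.* Write $G(\theta;\zeta,0)=\zeta^\top G^\circ(\theta)\zeta$ with $G^\circ$ symmetric. Let $\mathbb E_j$ denote expectation given $\xi_0,\dots,\xi_{j-1}$. Fix $j<k_*$, and evaluate all matrices at $\theta_j$. Since $\xi_j$ is centred and independent of the past,
$$\mathbb E_jG_j-\bar G(\theta_j)=\operatorname{tr}\big(G^\circ(\zeta_j\zeta_j^\top-\Sigma)\big).$$
As $\|R\|<1$, the linear equation $M-RMR=G^\circ$ has a unique solution $M(\theta)$, and this solution is $C^1$. Define the bounded variables
$$V_j=\operatorname{tr}\big(M(\theta_j)(\zeta_j\zeta_j^\top-\Sigma(\theta_j))\big).$$
By Lemma 2 and (7),
$$\begin{aligned}\mathbb E_jV_{j+1}&=\operatorname{tr}\big(M(R\zeta_j\zeta_j^\top R+(I-R)^2-\Sigma)\big)+O(\nu)\\&=\operatorname{tr}\big(RMR\,(\zeta_j\zeta_j^\top-\Sigma)\big)+O(\nu).\end{aligned}$$
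Hence $\mathbb E_jG_j-\bar G(\theta_j)=V_j-\mathbb E_jV_{j+1}+O(\nu)$, that is,
$$G_j-\bar G(\theta_j)=\big[G_j+V_{j+1}-\mathbb E_j(G_j+V_{j+1})\big]+(V_j-V_{j+1})+O(\nu).$$
The bracketed terms, stopped at $k_*$, are bounded martingale differences. By the maximal Azuma–Hoeffding inequality, their partial sums up to $K$ are $O(\sqrt{K\log(e/\delta)})$ with probability at least $1-\delta$. The second terms telescope to $O(1)$, and the remainders sum to $O(K\nu)$. We conclude with $K=O(\nu^{-2})$. $\blacksquare$

### A.4 Proof of Theorem 1

Apply Lemma 4 to the $p$ coordinates of $Q$ and to $Q_{\mathcal E}$, each with failure probability $\delta/(p+1)$. We work on the intersection of these events.

We have $\pi(\theta_0)=\theta_0$, and $\pi(\theta_k)=\theta_k+O(\nu)$ for $k\le k_*$. Summing (9) and using Lemma 3, we get
$$\theta_k=\theta_0+\varepsilon\sum_{j<k}F(\theta_j)+O(\omega),\qquad k\le K\wedge k_* .$$
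Since $F$ is bounded and Lipschitz on $\mathcal K$, we also have
$$\vartheta_{k\varepsilon}=\theta_0+\varepsilon\sum_{j<k}F(\vartheta_{j\varepsilon})+O(\varepsilon).$$
The discrete Grönwall inequality and $K\varepsilon\le S$ give $|\theta_k-\vartheta_{k\varepsilon}|=O(\omega)$ for $k\le K\wedge k_*$. For small $\omega$ this bound is less than $c_0$. Hence $k_*>K$, and the first claim follows.

As $K$ is of order $\nu^{-2}$, equation (9) and Lemmas 3 and 4 give
$$\frac1K\sum_{k<K}\mathcal E_k=\frac1K\sum_{k<K}\mathsf E(\theta_k)+O(\omega).$$
The function $\mathsf E$ is Lipschitz on $\mathcal K$. Replacing $\theta_k$ by $\vartheta_{k\varepsilon}$, and then the Riemann sum by the integral, proves the second claim. $\blacksquare$

### A.5 Proof of Proposition 1

Take for $\mathcal K$ a closed ball of radius $2c_0$ around $\theta_0$, near which $f$ is $C^3$ and $H\succ0$. Put $R=e^{-\tau H}$. Along gradient flow, $\dot\theta$ lies in the range of $J^\top$, so $\dot\theta=B\dot z$. Therefore, exactly,
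$$\frac d{dt}\pi(\theta)=-\Gamma(\dot z,z).$$
The norm of the residual does not increase during a task, so the weights move by $O(\nu)$. The equation $\dot z=-H(\theta)(z-\nu\xi_k)$ then gives $z=\nu Z_t+O(\nu^2)$ and $\dot z=\nu\dot Z_t+O(\nu^2)$, where $Z_t=\xi_k+e^{-tH(\theta_k)}(\zeta_k-\xi_k)$.

Thus Lemma 2 holds with $Q=-\int_0^\tau\Gamma(\dot Z_t,Z_t)\,dt$. The first paragraph of the proof of Lemma 3 gives $\bar Q=0$, and $\bar Q_{\mathcal E}=\mathsf E$ as before. Lemma 4 and Section A.4 now apply with $F=0$. $\blacksquare$

### A.6 Proof of Proposition 3

The additional step has size $O(\nu^2)$, so it changes $\zeta_{k+1}$ and $\mathcal E_k$ by $O(\nu)$. At points where $z=O(\nu)$ we have $D\pi=P+O(\nu)$. The step therefore adds $-\mu\varepsilon P(\theta_k)(\theta_k-\theta_0)+O(\nu^3)$ to the increment of $\pi$ in (9). The rest of the proof of Theorem 1 is unchanged.

The new potential decreases along the limiting flow and $\Phi\ge0$, so $|\vartheta_s-\theta_0|^2\le2\Phi(\theta_0)/\mu$. For large $\mu$, this closed ball lies in $U$ and satisfies $\frac12h_{\min}I\preceq H\preceq\gamma^{-1}I$ throughout. The flow is then global, and $\mathsf E(\vartheta_s)\le2\max_i\rho_i^2\le2e^{-\tau h_{\min}}$. $\blacksquare$

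## B Loss of plasticity

### B.1 Symmetries

**Lemma 5.** *Let $A$ be a symmetric matrix such that $f(e^{tA}\theta)=f(\theta)$ for all $t$ and $\theta$. On $\mathcal M\cap U$,*
$$\langle F(\theta),A\theta\rangle=2\operatorname{tr}(A\Lambda).$$
*In particular, $|\operatorname{tr}(A\Lambda)|\le\frac12\|A\|\,|\theta|\,|F(\theta)|$.*

*Proof.* Differentiating the invariance in $t$ gives $JA\theta=0$, so $PA\theta=A\theta$. Differentiating it in $\theta$ gives $J(e^{tA}\theta)=J(\theta)e^{-tA}$, and hence $H(e^{tA}\theta)=Je^{-2tA}J^\top$. Therefore
$$\langle F,A\theta\rangle=-\frac d{dt}\Big|_{t=0}\Phi(e^{tA}\theta)=2\operatorname{tr}\big(\phi'(H)JAJ^\top\big)=2\operatorname{tr}(A\Lambda).\qquad\blacksquare$$

### B.2 Proof of Proposition 2

Write $q=|\theta|\,|F(\theta)|$.

*Case (H).* Let $\Pi$ be the orthogonal projector onto the coordinates $a$. The matrix $A=I-L\Pi$ generates the rescaling symmetry, and $\|A\|\le L$. Since $\Pi$ has rank $m$, we have $\operatorname{tr}(\Pi\Lambda)\le m\|\Lambda\|$. Lemma 5 gives
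$$\operatorname{tr}\Lambda-Lm\|\Lambda\|\le\operatorname{tr}(A\Lambda)\le Lq/2 .\tag{10}$$

*Case (L).* Let $\Pi_l$ be the orthogonal projector onto layer $l$, and put $\lambda_l=\operatorname{tr}(\Pi_l\Lambda)$. Let $b_l=(W_L\cdots W_{l+1})^\top$, with $b_L=1$. These vectors are nonzero because $y\ne0$, and
$$\nabla_{W_l}f_i=b_l\,(W_{l-1}\cdots W_1x_i)^\top .$$

Fix $l<L$ and let $u=b_l/|b_l|$. Define two orthogonal projectors on the space of weights:

- $\Pi'$ maps $W_l$ to $uu^\top W_l$ and every other layer to zero.
- $\Pi''$ maps $W_{l+1}$ to $W_{l+1}uu^\top$ and every other layer to zero.

The matrix $A=\Pi'-\Pi''$ has norm one. Its exponential maps $(W_l,W_{l+1})$ to $(e^{tuu^\top}W_l,\ W_{l+1}e^{-tuu^\top})$, which preserves $f$.

The formula for the gradients shows that $\Pi'\nabla f_i=\Pi_l\nabla f_i$ for all $i$. Hence $\operatorname{tr}(\Pi'\Lambda)=\lambda_l$. It also shows that every $\Pi''\nabla f_i$ is a multiple of the single matrix $b_{l+1}u^\top$. Hence $\Pi''\Lambda\Pi''$ has rank at most one, and $\operatorname{tr}(\Pi''\Lambda)\le\|\Lambda\|$. Lemma 5 now gives
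$$\lambda_l\le\|\Lambda\|+q/2\qquad\text{for all }l<L .$$
Lemma 5 applied to $A=\Pi_L-\Pi_{L-1}$ gives $\lambda_L\le\lambda_{L-1}+q/2$. Summing over the layers,
$$\operatorname{tr}\Lambda\le L\|\Lambda\|+\tfrac{L+1}2\,q\le L\|\Lambda\|+Lq .\qquad\blacksquare$$

### B.3 Proof of Theorem 2

**First step: existence of the flow.** For $0<x\le1/\gamma$, Bernoulli's inequality gives $\phi'(x)\le2\min(\tau,1/x)$. Since $\gamma h_{\max}\le\gamma\bar h\le1$, it follows that $\Phi(\theta_0)\le2n\chi$. For as long as the solution of (2) exists in $U$,
$$\int_0^s|\dot\vartheta|^2=\Phi(\theta_0)-\Phi(\vartheta_s)\le2n\chi .\tag{11}$$
Let $\ell(s)=\int_0^s|\dot\vartheta|$ be the length of the path. By Cauchy–Schwarz, $\ell(s)\le\sqrt{2n\chi s}$. Up to time $S_1$, the solution therefore stays in the set that defines $\bar h$. This set is compact because $\mathcal M$ is closed, and it lies in $U$ because $\gamma\bar h\le\eta\le 1$. Hence the solution exists on $[0,S_1]$.

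**Second step: a pointwise bound.** Along the path, $\gamma h_i\le\eta\le1$. The nonzero eigenvalues $(1-\rho_i)/(1-\gamma h_i/2)$ of $\Lambda$ therefore lie between $1-\rho_i$ and $1+\eta$. Proposition 2 gives
$$N(\vartheta_s)\le(1+\eta)D+L\,|\vartheta_s|\,|\dot\vartheta_s| .$$
We have $|\vartheta_s|\le|\theta_0|+\ell(s)$, so
$$\int_0^S|\vartheta_s||\dot\vartheta_s|\,ds\le\tfrac12\big(|\theta_0|+\ell(S)\big)^2\le|\theta_0|^2+\ell(S)^2 .$$
For every $S\in[S_0,S_1]$, the assumption on $S_0$ then yields
$$\frac1S\int_0^SN(\vartheta_s)\,ds\le(1+\eta)D+\eta n+\frac{L\,\ell(S)^2}S .\tag{12}$$

**Third step: choice of the horizon.** Hardy's inequality and (11) give
$$\int_0^{S_1}\frac{\ell(s)^2}{s^2}\,ds\le4\int_0^{S_1}|\dot\vartheta|^2\le8n\chi .$$
Let $S$ minimise $\ell(s)^2/s$ over $[S_0,S_1]$. Then
$$\frac{\ell(S)^2}S\le\frac{8n\chi}{\log(S_1/S_0)}=\frac{\eta n}L .$$
Inserting this in (12) and using $D<n$ proves (3).

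By (1) and (3), the average of $\mathsf E(\vartheta_s)$ over $[0,S]$ is at least $1-\frac{3D}{2n}-\frac92\eta$. Theorem 1 with $\delta=\nu$ gives (4).

Finally, in case (H) take $A=I-L\Pi$. Then $\vartheta^\top A\vartheta=|v|^2-(L-1)|a|^2$, and by Lemma 5 its derivative is $4\operatorname{tr}(A\Lambda)$. The first inequality in (10) gives (5). $\blacksquare$

## C Diagonal linear networks

**Reductions.** For $l\ne l'$, put $u=g_t\prod_{j\notin\{l,l'\}}w_j(t)$, so that $|u|\le\frac12$. Equation (6) gives
$$(w_{l'}\pm w_l)(t+1)=(1\mp u)\,(w_{l'}\pm w_l)(t).\tag{13}$$
Hence each $w_{l'}\pm w_l$ keeps its sign, and $|w_{l'}^2-w_l^2|$ does not increase.

Changing the sign of one weight together with the signs of all the $g_t$ preserves (6) and the set of reversals. After relabelling, we may thus assume $|w_1|\le w_2\le\dots\le w_L$ at time $0$. By (13), this ordering holds at all times. In particular, whenever $\beta\neq0$ it has the sign of $w_1$. Moreover $w_l^2\le w_1^2+|w(0)|^2$ for all $l$, so
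$$|\beta|\ge b\quad\Longrightarrow\quad|w_1|\ge b_*:=\min\big\{1,\ b\,(1+|w(0)|^2)^{-(L-1)/2}\big\}.$$

If $w_2(0)=|w_1(0)|$, then either $w_1\equiv w_2$ or $w_1\equiv-w_2$, and there is no reversal. Otherwise $w_2>|w_1|$ at all times, and we can write
$$w_1(t)=\alpha_t\sinh\psi_t,\qquad w_2(t)=\alpha_t\cosh\psi_t,\qquad I_t=\log(\alpha_0/\alpha_t),$$
with $\alpha_t>0$. Up to normalisation, $\alpha_t$ is the effective initialisation scale of [25, 9]. Put $u_t=g_t\prod_{j\ge3}w_j(t)$. Then (13) becomes
$$\psi_{t+1}-\psi_t=-\operatorname{artanh}u_t,\qquad I_{t+1}-I_t=-\tfrac12\log(1-u_t^2)=\log\cosh(\psi_{t+1}-\psi_t).$$
Where $|\tanh|\le\frac12$, the second derivative of $\log\cosh$ lies in $[\frac34,1]$. Therefore
$$\tfrac14(\psi_{t+1}-\psi_t)^2\le I_{t+1}-I_t\le\tfrac12(\psi_{t+1}-\psi_t)^2 .\tag{14}$$

**Proof of the upper bound.** If $|\beta(t)|\ge b$, then
$$|\psi_t|\ge\operatorname{arsinh}\big(b_*e^{I_t}/\alpha_0\big)\ge c_*(1+I_t),\qquad c_*:=\inf_{x\ge0}\frac{\operatorname{arsinh}(b_*e^x/\alpha_0)}{1+x}>0 .$$
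Let $[s,t]$ be a reversal. Then $\psi_s$ and $\psi_t$ have opposite signs. By (14) and Cauchy–Schwarz,
$$I_t-I_s\ge\frac{(\psi_t-\psi_s)^2}{4(t-s)}\ge\frac{c_*^2(2+I_s+I_t)^2}{4(t-s)}\ge\frac{c_*^2(1+I_s)(1+I_t)}{t-s}.$$
Equivalently,
$$\frac1{t-s}\le\frac1{c_*^2}\Big(\frac1{1+I_s}-\frac1{1+I_t}\Big).$$
The sequence $I_t$ is non-decreasing and $I_0=0$. Summing over non-overlapping reversals gives $\sum_k1/T_k\le c_*^{-2}$.

**Proof of the converse.** Since $w_j\ge w_2>0$ for $j\ge3$, any $u_t\in[-\frac12,\frac12]$ can be obtained by a choice of $g_t$. The resulting step is moderate, because $w_1$ and $w_2$ are the two smallest weights in absolute value. We can therefore prescribe any increments of $\psi$ of size at most $\frac12$.

Choose $\bar\psi\ge1$ such that $(\alpha_0e^{-1}\sinh\bar\psi)^L\ge b$, and let $c=1/(4\bar\psi^2)$. First move $\psi$ from $\psi_0$ to $\bar\psi$ in equal increments. By (14), with enough increments we have $I\le\frac12$ at the end of this phase.

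Then move $\psi$ back and forth between $\bar\psi$ and $-\bar\psi$, using $T_k$ equal increments for the $k$-th passage. These increments have size $2\bar\psi/T_k\le2\bar\psi c\le\frac12$. By (14), at all times,
$$I_t\le\tfrac12+2\bar\psi^2\sum_k\frac1{T_k}\le1 .$$
At both ends of each passage we thus have $|\beta|\ge|w_1|^L\ge b$, and the two signs are opposite. Each passage is a reversal, which completes the proof of Theorem 3. $\blacksquare$
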